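# Critical Update Windows for Fixed-Complexity Parameter Sets under Persistent Excitation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive model predictive controllers commonly bound $p$ unknown parameters by a polytope with fixed facet normals, updated from the last $N_\mu$ measurements. With tight disturbance bounds, persistent excitation over $N_u$ steps has been taken to imply convergence whenever $N_\mu\ge N_u$. We show that this fails in closed loop, and we determine the window length that is needed in the worst case over plants and causal controllers. Let $\kappa$ be the ratio of the upper to the lower excitation bound, assumed to exceed a constant that depends only on the facet normals. If excitation holds in conditional expectation and $p\ge5$, the critical length has order $N_u\,p\log\kappa$. If it holds along every trajectory, the critical length has order $N_u\log p\,\log\kappa$, for $p\ge 8$, $N_u\ge3p$ and hyperrectangular disturbance bounds. The upper and lower bounds agree up to absolute constants for every choice of facet normals.

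## 1 Introduction

Robust adaptive Model Predictive Control (MPC) enforces constraints for all models in a parameter set that is refined online. The exact set of parameters consistent with the data can have arbitrarily many facets. It is therefore usually replaced by a polytope with fixed facet normals, updated from a moving window of $N_\mu$ measurements (Chisci et al. 1998, Lorenzen et al. 2019, Köhler et al. 2019). Each update solves linear programs whose size grows with $N_\mu$, so it matters how short the window can be.

The exact set converges almost surely when the disturbance bound is tight and the regressor is persistently exciting (PE) (Bai et al. 1998), and finite-sample bounds are available for it (Li et al. 2023). Outer approximations are more fragile. Bai and Huang (1999) show that optimal sequential orthotopes and parallelotopes do not converge in general. Casini et al. (2017) reduce conservatism by propagating binding constraints.

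For moving windows, the guarantee in use is that PE over $N_u$ steps implies almost sure convergence if $N_\mu\ge N_u$. Lu and Cannon (2022a, Sec. 2.2) state it in this form, citing Lu et al. (2021, Theorem 3 and Corollary 3). They then relax PE to a condition on expectations and design an MPC law around the relaxed condition. Related statements are used by Lu and Cannon (2022b, Lemma 2) and Buerger and Cannon (2026). The guarantee is correct for regressors fixed in advance. Under feedback, however, a regressor can react to earlier disturbances in the same window.

We determine how far convergence results of this kind can be taken. Let $p$ be the number of parameters and $\kappa$ the condition number of the PE inequality. Our contributions are the following.

- For any facet normals and $p\ge8$, we construct PE feedback laws under which the estimate contains a fixed neighbourhood of the true parameter forever. No window length depending only on $p$, $N_u$ and the normals prevents this.
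- We give window lengths that ensure almost sure convergence under every causal controller satisfying a two-sided PE condition, provided the disturbances are i.i.d. and their bound is tight.
- We show that these bounds match for large $\kappa$. The critical length has order $N_u\,p\log\kappa$ for PE in conditional expectation ($p\ge5$). It has order $N_u\log p\,\log\kappa$ for pathwise PE ($p\ge8$, $N_u\ge3p$, hyperrectangular disturbance bounds). In this range, relaxing PE to an expectation costs a factor of order $p/\log p$.

Several tools are borrowed from convex optimization. Volume reduction goes back to Levin (1965) and Newman (1965), and our coordinate searches adapt the resisting oracles of Nemirovsky and Yudin (1983). The halving schedule in Section 3.3 resembles the adversaries used in cup games (Dietz and Sleator 1987).

Section 2 defines the estimator and the two PE conditions. Section 3 constructs the feedback laws that prevent convergence. Section 4 proves convergence for long windows and combines the bounds. Section 5 gives two small examples that can be checked by hand.

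*Notation:* The identity matrix is $\mathcal I$, its $i$th column is $e_i$, and $[a]_i$ is the $i$th element of a vector $a$. The Euclidean norm is $\|\cdot\|$ and $\mathbb B$ is the closed unit ball of $\mathbb R^p$. Minkowski sum, convex hull and volume are written $\oplus$, $\mathrm{Co}$ and $\mathrm{vol}$. Logarithms are natural unless a base is shown. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

## 2 Parameter sets and excitation conditions

This section sets out the model and explains why feedback affects the window length.

### 2.1 Problem formulation

Consider the system
$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t=\Phi_t\theta^*+\phi_t+Fw_t . \tag{1}$$
The state is $x_t\in\mathbb R^{n_x}$, and $A,B$ are known affine functions of the unknown $\theta^*\in\mathbb R^p$, where $p\ge2$. The regressor $\Phi_t\in\mathbb R^{n_x\times p}$ and the vector $\phi_t$ are known linear functions of $(x_t,u_t)$.

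Let $\mathcal F_t$ be the history generated by $x_0$ and $u_k,w_k$ for $k<t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$. The control law may be nonlinear, dynamic and randomized.

**Assumption 1 (Disturbance and causality).** The disturbances are i.i.d. and lie in a known polytope $\mathcal W$. Each $w_t$ is independent of $(\mathcal F_t,u_t)$.

**Assumption 2 (Tight bound).** For every $\epsilon>0$ there is $p_w(\epsilon)>0$ such that $\mathbb P\{\|w_t-w^0\|<\epsilon\}\ge p_w(\epsilon)$ for all boundary points $w^0$ of $\mathcal W$.

**Assumption 3 (Initial set).** The set $\Theta_0=\{\theta:M_\Theta\theta\le\mu_0\}$ is bounded and contains $\theta^*$. The rows $m_i^\top$ of $M_\Theta$ are nonzero, and none is a positive multiple of another.

### 2.2 Set-based parameter identification

The unfalsified sets are
$$\Delta_{t+1}=\{\theta:x_{t+1}-\Phi_t\theta-\phi_t\in F\mathcal W\},$$
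with $\Delta_j=\mathbb R^p$ for $j\le0$. The fixed-complexity estimate is $\Theta_t=\{\theta:M_\Theta\theta\le\mu_t\}$, where
$$[\mu_t]_i=\max\Big\{m_i^\top\theta:\ \theta\in\Theta_{t-1}\cap\bigcap_{j=t-N_\mu+1}^{t}\Delta_j\Big\}. \tag{2}$$
This is update (5) of Lu and Cannon (2022a). It satisfies $\theta^*\in\Theta_t\subseteq\Theta_{t-1}$.

A *PE window* is an interval of $N_u$ consecutive times. Let $\Psi_t=\sum_{k=t}^{t+N_u-1}\Phi_k^\top\Phi_k$. We consider two conditions, each required to hold almost surely for all $t\ge0$ with some constant $\epsilon_\Phi>0$:
$$\Psi_t\succeq\epsilon_\Phi\mathcal I,\qquad \Psi_t\preceq\kappa\epsilon_\Phi\mathcal I, \tag{P}$$
$$\mathbb E_t(\Psi_t)\succeq\epsilon_\Phi\mathcal I,\qquad \Psi_t\preceq\kappa\epsilon_\Phi\mathcal I. \tag{E}$$
The upper bound holds for some $\kappa$ whenever states and inputs are uniformly bounded. Condition (P) is the classical pathwise condition. The lower bound in (E) is the one obtained for linear feedback in the proofs of Theorems 2 and 3 of Lu and Cannon (2022a).

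**Lemma 1.** *Let $g\in\mathbb R^{n_x}$, and let $w^g$ be any vertex of $\mathcal W$ that maximizes $g^\top Fw$. If $\|w_k-w^g\|<\epsilon$, then*
$$g^\top\Phi_k(\theta-\theta^*)\ge-\|F^\top g\|\,\epsilon\qquad\forall\theta\in\Delta_{k+1}.$$

**Proof.** Membership of $\Delta_{k+1}$ means $Fw_k-\Phi_k(\theta-\theta^*)\in F\mathcal W$. The inner product of this vector with $g$ is therefore at most $g^\top Fw^g$. ∎

**Remark 2.** Suppose the regressors are deterministic and satisfy (P). The vectors $g_k=-\Phi_k\Psi_t^{-1}m_i$ give $\sum_kg_k^\top\Phi_k=-m_i^\top$. By Lemma 1, one PE window then yields $m_i^\top(\theta-\theta^*)\le O(\epsilon)$ with probability at least $p_w(\epsilon)^{N_u}$, so $N_\mu\ge N_u$ suffices. In closed loop, $g_k$ depends through $\Psi_t$ on later regressors, and hence on $w_k$. Assumption 2 does not apply to a boundary point that depends on $w_k$.

## 3 Feedback laws that prevent convergence

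All constructions use the plant
$$x_{t+1}=(b+\theta^*)^\top u_t+w_t,\qquad w_t\ \text{uniform on }\mathcal W=[-1,1], \tag{3}$$
where $b$ is known and $-b\notin\Theta_0$. Here $n_x=1$ and $\Phi_t=u_t^\top$. The plant is stable and reachable for all $\theta\in\Theta_0$, and distinct parameters give distinct models.

Let $\sigma_k=1$ if $x_{k+1}\ge0$ and $\sigma_k=-1$ otherwise. These signs are the only measurements our controllers use. In particular, they do not know $\theta^*$.

### 3.1 An invariant parameter set

We restrict inputs to satisfy
$$|(b+\theta)^\top u_k|\le1\qquad\forall\theta\in\Theta_0. \tag{4}$$

**Lemma 3.** *If (4) holds, $\theta\in\Theta_0$ and $\sigma_ku_k^\top(\theta-\theta^*)\ge0$, then $\theta\in\Delta_{k+1}$.*

**Proof.** The residual is $r=x_{k+1}-(b+\theta)^\top u_k=w_k-u_k^\top(\theta-\theta^*)$. The first expression gives $\sigma_kr\ge-1$, and the second gives $\sigma_kr\le1$. ∎

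We next find a polytope with the given normals whose facets all meet one plane, and continue to do so after the plane is slightly translated.

Choose $Q\in\mathbb R^{p\times2}$ with orthonormal columns such that the vectors $z_i=Q^\top m_i$ are nonzero and have distinct directions. Such a matrix exists. Indeed, a generic $p\times2$ matrix gives $z_i\neq0$ for all $i$, and $\det[z_i\ z_j]\ne0$ whenever $m_i,m_j$ are linearly independent. Orthonormalizing its columns preserves these properties, and opposite normals have opposite images.

Rescale the rows of $M_\Theta$ and $\mu_0$ so that $\|z_i\|=1$. This does not change the sets $\Theta_t$. Define
$$\beta=\min_{i\ne j}(1-z_i^\top z_j)\in(0,2],\qquad \eta=\frac{\beta}{4\max_i\|m_i\|}\le\frac12,$$
$$\mathcal P=\{v:m_i^\top v\le1\ \ \forall i\},\qquad T=\big[\,Q\ \ \ \eta p^{-1/2}Q_\perp\big],$$
where $[Q\ Q_\perp]$ is orthogonal. The set $\mathcal P$ is a bounded neighbourhood of the origin.

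For hyperrectangular parameter sets, take the $i$th row of $Q$ to be $\sqrt{2/p}\,[\cos(i\pi/p)\ \ \sin(i\pi/p)]$. Then $\mathcal P$ is a cube, $\|m_i\|=\sqrt{p/2}$ and $\beta=1-\cos(\pi/p)\ge2/p^2$. Hence
$$\eta^{-2}\le2p^5. \tag{5}$$

Our inputs have the form
$$u_k=\alpha T^{-\top}a_k,\qquad\|a_k\|^2\le2, \tag{6}$$
where $\alpha>0$ is any constant small enough for (4). The singular values of $T$ are $1$ and $\eta/\sqrt p$. If the vectors $a_k$ satisfy (P) or (E) with ratio $\kappa_a$, the inputs therefore satisfy it with $\kappa=p\eta^{-2}\kappa_a$.

We say that the estimate *stalls* if, for every $\rho>0$ with $\theta^*+\rho\mathcal P\subseteq\Theta_0$, we have $\theta^*+\rho\mathcal P\subseteq\Theta_t$ for all $t$ and all realizations. Stalling rules out convergence for every $\theta^*$ in the interior of $\Theta_0$.

**Lemma 4.** *Apply (6) to (3). Suppose that, for each realization and each interval $\mathcal T$ of at most $N_\mu$ times, there is $\bar y\in[-1,1]^{p-2}$ such that*
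$$\sigma_ka_k^\top\begin{bmatrix}z\\ \bar y\end{bmatrix}\ge0\qquad\forall k\in\mathcal T,\ \ \forall z\in[-1,1]^2. \tag{7}$$
*Then the estimate stalls.*

**Proof.** Assume $\theta^*+\rho\mathcal P\subseteq\Theta_{t-1}$, and take $\bar y$ for $\mathcal T=\{k\ge0:t-N_\mu\le k<t\}$. Fix $i$ and put
$$v=T\begin{bmatrix}z_i\\ \bar y\end{bmatrix}=Qz_i+v',\qquad\|v'\|\le\eta .$$
Then $m_i^\top v\ge1-\beta/4>0$, while $m_j^\top v\le1-3\beta/4$ for $j\ne i$. Hence $\theta=\theta^*+\rho v/(m_i^\top v)$ lies in $\theta^*+\rho\mathcal P\subseteq\Theta_{t-1}$.

By (6) and (7), $\sigma_ku_k^\top(\theta-\theta^*)\ge0$ for $k\in\mathcal T$. Lemma 3 shows that $\theta$ is feasible in (2), so $[\mu_t]_i\ge m_i^\top\theta^*+\rho$. This holds for every $i$, and the claim follows by induction. ∎

We obtain (7) from the following device. Fix an integer $L\ge1$ and set $\gamma=3^{-L}/2$. A *search* on coordinate $i$, with reference coordinate $o\ne i$, occupies times $k_1<\dots<k_L$ and applies
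$$a_{k_l}=e_i-c_{l-1}e_o+s_l,\qquad c_0=0,\qquad c_l=c_{l-1}+3^{-l}\sigma_{k_l}. \tag{8}$$
Each perturbation $s_l$ is either zero or of the form $\pm\gamma e_j$. This rule is causal. Since $|c_l|<1/2$, we have $\|a_{k_l}\|\le\sqrt5/2+1/6<\sqrt2$.

The *outcome* $c_L$ satisfies
$$\sigma_{k_l}(c_L-c_{l-1})\ge3^{-l}-\sum_{j>l}3^{-j}=\tfrac123^{-l}\ge\gamma .$$
Consequently, whatever the signs and perturbations,
$$y\in[-1,1]^p,\ \ [y]_o=1,\ \ [y]_i=c_L\quad\Longrightarrow\quad\sigma_{k_l}a_{k_l}^\top y\ge0\ \ \forall l. \tag{9}$$
Thus the perturbations excite other coordinates without constraining them.

### 3.2 Regressor under excitation in expectation

**Theorem 5.** *Let $p\ge5$, $N_u\ge1$ and $L\ge1$, and let $M_\Theta$ satisfy Assumption 3. There is a causal control law for (3) that satisfies (E) with $\kappa=8p^2\eta^{-2}9^L$, and under which the estimate stalls whenever*
$$N_\mu\le(p-4)LN_u .$$

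**Proof.** Call a time active if it is a multiple of $N_u$, and set $a_k=0$ at all other times. Use successive groups of $L$ active times for searches on coordinates $4,5,\dots,p$ in cyclic order, all with reference $o=3$. Draw each perturbation independently and uniformly from $\{\pm\gamma e_1,\dots,\pm\gamma e_p\}$.

The PE window starting at $t$ contains exactly one active time $k\ge t$. Its perturbation has zero mean and is independent of $\mathcal F_k$. Therefore $\mathbb E_t(a_ka_k^\top)\succeq(\gamma^2/p)\mathcal I$, while $a_ka_k^\top\preceq2\mathcal I$. This gives $\kappa_a=8p\,9^L$ and the stated $\kappa$.

There are $(p-4)L$ active times strictly between consecutive searches on the same coordinate. An interval of at most $(p-4)LN_u$ times therefore meets at most one search on each coordinate. Set $[y]_3=1$. For $i\ge4$, set $[y]_i$ equal to the outcome of that search, or to zero if there is none. Then (9) gives (7), and Lemma 4 applies. ∎

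### 3.3 Regressor under pathwise excitation

Under (P), the inputs in every PE window must span $\mathbb R^p$, which uses up search steps much faster. We economize in two ways. A coordinate whose search has finished is excited by repeating a fixed vector, at no cost in search steps. Two staggered copies of the scheme are run, so that one can restart while the other excites coordinates 1 and 2.

**Theorem 6.** *Let $p\ge8$, $N_u\ge3p$ and $J=\lfloor\log_2p\rfloor-2$. Let $n\ge1$ be an integer and let $M_\Theta$ satisfy Assumption 3. There is a deterministic causal control law for (3) that satisfies (P) with $\kappa=324\,p^3\eta^{-2}3^{24n}$, and under which the estimate stalls whenever*
$$N_\mu\le\tfrac12nJN_u .$$

**Proof.** *Coordinates.* From coordinates $3,\dots,p$ form two disjoint *banks*. Each bank consists of a reference coordinate $o$ and groups $\mathcal G_1,\dots,\mathcal G_J$ with $|\mathcal G_j|=2^j$. Together with coordinates 1 and 2, the banks use $2^{J+2}\le p$ coordinates. Call the others spare. For each bank and each $j$, fix a bijection
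$$\pi:\mathcal G_j\to\{1,2\}\cup\mathcal G_1\cup\dots\cup\mathcal G_{j-1}.$$

*Schedule.* Divide time into *rounds* of $R=\lceil N_u/2\rceil$ steps. Each bank repeats an *epoch* made of stages $j=J,J-1,\dots,1$, and each stage lasts $4n$ rounds. Set $L=12n$. During stage $j$, the bank runs one new search on each $i\in\mathcal G_j$, using its own reference coordinate. In every round of this stage it applies the following vectors, one per time step.

(a) For each $i\in\mathcal G_j$, it applies the next three steps of the search on $i$, with perturbations $0$, $0$ and $\gamma e_{\pi(i)}$. If $\pi(i)\in\{1,2\}$ and the round is outside the middle half of the epoch, the third perturbation is also zero.

(b) For each $i\in\mathcal G_{j+1}\cup\dots\cup\mathcal G_J$, it applies $e_i-c^{(i)}e_o$, where $c^{(i)}$ is the outcome of the search on $i$ completed earlier in this epoch.

At time zero, the first bank starts an epoch. The second starts at the midpoint of an epoch, with the signs of all omitted steps set to $1$. Every round then lies in the middle half of an epoch of exactly one bank.

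Each round also applies $e_i$ for every spare coordinate $i$. A bank needs $2^{J+1}+2^j\le3\cdot2^J$ steps per round. The total is thus at most
$$6\cdot2^J+p-2^{J+2}\le\tfrac32p\le R.$$
We set $a_k=0$ in the remaining steps.

*Excitation.* Fix a round and $y\in\mathbb R^p$, and let $\chi=\max_k|a_k^\top y|$ over the round. Consider steps $l,l+1,l+2$ of a search in (a). Subtracting the first two vectors gives $3^{-l}|[y]_o|\le2\chi$, so $|[y]_o|\le\chi/\gamma$. If the third perturbation is nonzero, subtracting the last two vectors gives
$$\gamma\,|[y]_{\pi(i)}|\le2\chi+3^{-l-1}|[y]_o|\le3\chi .$$
This covers $\mathcal G_1,\dots,\mathcal G_{j-1}$ in each bank. It also covers coordinates 1 and 2, through the bank that is in its middle half.

For $i\in\mathcal G_j\cup\dots\cup\mathcal G_J$, an unperturbed vector in (a) or (b) gives $|[y]_i|\le\chi+|[y]_o|/2\le\chi/\gamma$. Spare coordinates are bounded by $\chi$. Hence $\|y\|^2\le9p\chi^2/\gamma^2$.

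Since $2R-1\le N_u\le2R$, every PE window contains a whole round and meets at most three rounds. Each round has at most $3p/2$ nonzero vectors. Therefore
$$\frac{\gamma^2}{9p}\,\mathcal I\preceq\sum_{k=t}^{t+N_u-1}a_ka_k^\top\preceq9p\,\mathcal I .$$
This gives $\kappa_a=324p^23^{24n}$ and the stated $\kappa$.

*Stalling.* Let $\mathcal T$ contain at most $nJN_u/2\le nJR$ consecutive times, which is at most a quarter of an epoch. Set the spare coordinates of $\bar y$ to zero, and treat each bank separately.

If $\mathcal T$ lies within one epoch of the bank, set its reference coordinate to $1$. Set each of its other coordinates to the outcome of the corresponding search in that epoch. Its vectors of type (a) then satisfy (7) by (9), and those of type (b) satisfy (7) with equality.

Otherwise $\mathcal T$ crosses a boundary between epochs, so it misses the middle half of every epoch of this bank. None of the bank's vectors in $\mathcal T$ then involves coordinates 1 or 2. Setting all the bank's coordinates to zero gives equality in (7).

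Lemma 4 completes the proof. ∎

**Remark 7.** Lemma 4 uses only that $\Theta_t$ has the prescribed normals and contains the intersection in (2). Theorems 5 and 6 therefore also cover more conservative or less frequent updates. Because $\alpha$ can be arbitrarily small, the laws satisfy any input constraints with $0$ in their interior and any state constraints with $[-1,1]$ in their interior.

## 4 Update windows that ensure convergence

We return to the general system (1) under Assumptions 1–3, and set
$$\Gamma=4p^3\kappa\ge32 .$$

### 4.1 Cuts and volume reduction

Fix $\rho,\zeta>0$ and write $y=(\theta-\theta^*)/\rho$. A *row* at time $k$ is one of the vectors $a=\epsilon_\Phi^{-1/2}\Phi_k^\top e_i$, $1\le i\le n_x$. For $\sigma=\pm1$, the *cut* $(\sigma,a)$ is the inequality
$$\sigma a^\top y\ge-\zeta .$$
It is *valid* if it holds for all $\theta\in\Delta_{k+1}$. Choose $\epsilon>0$ with $\|F\|\epsilon\le\zeta\rho\sqrt{\epsilon_\Phi}$. By Lemma 1, the cut is valid whenever $\|w_k-w^{\sigma e_i}\|<\epsilon$.

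**Lemma 8.** *Fix $\zeta>0$ and $N\le N_\mu$. Suppose that for each $\rho>0$ there is $q>0$ with the following property. For every $t$, with $\mathbb P_t$-probability at least $q$, no unit vector satisfies all valid cuts from times $t,\dots,t+N-1$. Then $\Theta_t\to\{\theta^*\}$ with probability 1.*

**Proof.** Almost surely the event occurs at some multiple $t$ of $N$. The valid cuts then define a convex set that contains $0$ and no unit vector, so this set lies in $\mathbb B$. Hence $\bigcap_{j=t+1}^{t+N}\Delta_j\subseteq\theta^*+\rho\mathbb B$. By (2), all estimates from time $t+N$ onward lie in
$$\theta^*+\rho\{v:m_i^\top v\le\|m_i\|\ \ \forall i\}.$$
The set in braces is bounded by Assumption 3. Let $\rho$ tend to zero along a sequence. ∎

Below, $\mathcal K$ denotes the intersection of $\mathbb B$ with finitely many cuts. It is convex and compact, with $0$ in its interior. Define
$$f_\delta(\mathcal K)=\log\frac{\mathrm{vol}(\mathcal K\oplus\delta\mathbb B)}{\mathrm{vol}(\delta\mathbb B)}\ge0 ,$$
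which cannot increase when a cut is added. A row $a$ is *$\delta$-effective* for $\mathcal K$ if
$$\max_{y\in\mathcal K}|a^\top y|\ge4p(\zeta+\delta\|a\|).$$
A row that is effective for $\mathcal K$ is effective for every larger set.

**Lemma 9.** *(a) Let $a$ be $\delta$-effective for $\mathcal K$, and let $\mathcal K^\pm$ result from adding the cut $(\pm1,a)$. Then*
$$\tfrac12f_\delta(\mathcal K^+)+\tfrac12f_\delta(\mathcal K^-)\le f_\delta(\mathcal K)-\log\tfrac43 .$$

*(b) Suppose $\Psi_t\preceq\kappa\epsilon_\Phi\mathcal I$ and $n_xN_u\zeta^2\le\delta^2$. For $y\in\mathrm{Co}\{\mathcal K,-\mathcal K\}$, the rows of this PE window that are not $\delta$-effective for $\mathcal K$ satisfy $\sum(a^\top y)^2\le\frac12(\Gamma\delta)^2$.*

**Proof.** (a) Put $\mathcal L=\mathcal K\oplus\delta\mathbb B$ and $\tau=\zeta+\delta\|a\|$. Since $0\in\mathcal K$, the width $\omega$ of $\mathcal L$ in direction $a$ is at least $4p\tau/\|a\|$.

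Consider a section of $\mathcal L$ orthogonal to $a$. By convexity, $\mathcal L$ contains two cones based on this section whose heights sum to $\omega$. The section therefore has $(p-1)$-volume at most $p\,\mathrm{vol}(\mathcal L)/\omega$. It follows that the slab $|a^\top y|\le\tau$ contains at most half the volume of $\mathcal L$.

Now $\mathcal K^\pm\oplus\delta\mathbb B\subseteq\mathcal L\cap\{y:\pm a^\top y\ge-\tau\}$. The volumes of these two sets sum to at most $\frac32\mathrm{vol}(\mathcal L)$, so their geometric mean is at most $\frac34\mathrm{vol}(\mathcal L)$.

(b) The window has $n_xN_u$ rows, and $\sum\|a\|^2\le p\kappa$. The sum in question is thus at most
$$32p^2(n_xN_u\zeta^2+p\kappa\delta^2)\le64p^3\kappa\delta^2\le\tfrac12(\Gamma\delta)^2 .\qquad∎$$

### 4.2 Convergence under excitation in expectation

**Theorem 10.** *Under Assumptions 1–3 and (E), $\Theta_t\to\{\theta^*\}$ with probability 1 if*
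$$N_\mu\ge\lceil4p\log\Gamma\rceil\,N_u .$$

**Proof.** Set $H=\lceil4p\log\Gamma\rceil$, $\delta=1/\Gamma$ and $\zeta=\delta/\sqrt{n_xN_u}$. Start at time $t$ with $\mathcal K=\mathbb B$, and consider $H$ successive disjoint PE windows. Call a window successful if $\mathcal K$ contains no unit vector at its start $t'$.

Otherwise, choose a unit vector $y\in\mathcal K$ at time $t'$, and let $S=\sum(a^\top y)^2$ over the rows of the window. Condition (E) gives $\mathbb E_{t'}(S)\ge1$ and $S\le\kappa$. If no row is $\delta$-effective for $\mathcal K$, then $S\le\frac12$ by Lemma 9(b). An effective row therefore occurs with conditional probability at least $1/(2\kappa)$.

Let $a$ be the first such row, occurring at time $k$. Choose the sign $\sigma$ that minimizes $f_\delta(\mathcal K^\sigma)$. These choices are determined by $(\mathcal F_k,u_k)$, so Assumptions 1 and 2 make the cut valid with conditional probability at least $p_w(\epsilon)$. If it is valid, add it to $\mathcal K$ and call the window successful.

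All $H$ windows are successful with $\mathbb P_t$-probability at least $(p_w(\epsilon)/(2\kappa))^H$. If the final set still contained a unit vector on this event, Lemma 9(a) would give
$$0\le f_\delta(\mathcal K)\le p\log(1+\Gamma)-H\log\tfrac43 .$$
The right side is negative, since $4\log\frac43>1.15$ and $\Gamma\ge32$. Lemma 8 now applies with $N=HN_u$. ∎

The same argument shows that the exact set $\Theta_0\cap\bigcap_{j\le t}\Delta_j$ converges under (E), and hence under (P). The data generated in Section 3 therefore identify $\theta^*$. The failure there is caused by the update law.

### 4.3 Convergence under pathwise excitation

The preceding proof uses one cut per PE window. Under (P), a window supplies an effective row for each direction in which $\mathcal K$ is still wide. To exploit this, we measure $\mathcal K$ at several scales at once.

John's theorem states that every origin-symmetric convex body $\mathcal C\subset\mathbb R^p$ satisfies $\mathcal E\subseteq\mathcal C\subseteq\sqrt p\,\mathcal E$, where $\mathcal E$ is its inscribed ellipsoid of maximum volume (John 1948). Apply it to $\mathcal C=\mathrm{Co}\{\mathcal K,-\mathcal K\}$, and let $\lambda_1,\dots,\lambda_p\le1$ be the semi-axes of $\mathcal E$. Define
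$$\delta_\ell=\Gamma^{-\ell},\qquad d_\ell=|\{i:\lambda_i>\delta_\ell\}|,\qquad h=\lceil\log_2(2p)\rceil,$$
$$V(\mathcal K)=\sum_{\ell=1}^h2^{-\ell}f_{\delta_{\ell+1}}(\mathcal K),\qquad D(\mathcal K)=\sum_{\ell=1}^h2^{-\ell}d_\ell .$$
In this subsection we take $\zeta=\delta_{h+1}/\sqrt{n_xN_u}$.

**Lemma 11.** *(a) Under (P), for every $\mathcal K$ and $1\le\ell\le h$, each PE window has at least $d_\ell$ rows that are $\delta_{\ell+1}$-effective for $\mathcal K$.*

*(b) If $\mathcal K$ contains a unit vector, then*
$$\tfrac12\log\Gamma\le V(\mathcal K)\le\min\{9p,\ 18D(\mathcal K)\}\log\Gamma .$$

**Proof.** (a) Suppose there are fewer. The span of the $d_\ell$ longest axes of $\mathcal E$ then contains a vector $y$ of norm $\delta_\ell$ that is orthogonal to all effective rows. This vector lies in $\mathcal E$. Condition (P) and Lemma 9(b) give $\delta_\ell^2\le\sum(a^\top y)^2\le\frac12\delta_\ell^2$, a contradiction.

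(b) The set $\mathcal K$ contains a segment of length one. So $\mathcal K\oplus\delta_2\mathbb B$ contains at least $\Gamma^2/2\ge\Gamma$ balls of radius $\delta_2$ with disjoint interiors. The term $\ell=1$ of $V$ gives the lower bound.

For the upper bound, let $\mathcal L\supseteq\delta\mathbb B$ be a convex body, and let $\mathcal L'$ be its orthogonal projection along some direction. Chord length in that direction is a concave function on $\mathcal L'$ with maximum at least $2\delta$. Hence $\mathrm{vol}(\mathcal L)\ge2\delta\,\mathrm{vol}_{p-1}(\mathcal L')/p$. Adding a segment of length $2r$ in that direction increases the volume by $2r\,\mathrm{vol}_{p-1}(\mathcal L')$, and so multiplies it by at most $1+pr/\delta$.

The set $\mathcal K$ lies in a sum of $p$ orthogonal centred segments of lengths $2\sqrt p\,\lambda_i$. Adding these to $\delta_\ell\mathbb B$ one at a time gives
$$f_{\delta_\ell}(\mathcal K)\le\sum_{i=1}^p\log\big(1+p^{3/2}\lambda_i\Gamma^\ell\big).$$
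Axes with $\lambda_i\le\delta_{\ell+1}$ contribute at most $p^{5/2}/\Gamma\le1$ in total. An axis with $\delta_k<\lambda_i\le\delta_{k-1}$, where $1\le k\le\ell+1$, contributes at most $(\ell-k+2)\log\Gamma$. It is counted once in each of $d_k,\dots,d_{\ell+1}$. Thus
$$f_{\delta_\ell}(\mathcal K)\le1+(d_1+\dots+d_{\ell+1})\log\Gamma .$$

Put $D_\infty=\sum_{k\ge1}2^{-k}d_k\le p$. Exchanging the order of summation yields $V\le1+8D_\infty\log\Gamma$. Since $\max_i\lambda_i\ge p^{-1/2}>\delta_1$, we have $D_\infty\ge1$, and so $V\le9D_\infty\log\Gamma$. Finally, $D\ge D_\infty-p2^{-h}\ge D_\infty/2$. ∎

**Theorem 12.** *Let $\nu=1$ if $F\mathcal W$ is a hyperrectangle, meaning a product of intervals, and let $\nu=n_x$ otherwise. Under Assumptions 1–3 and (P), $\Theta_t\to\{\theta^*\}$ with probability 1 if*
$$N_\mu\ge\big\lceil73\,\nu\log(36p)\log\Gamma\big\rceil\,N_u .$$

**Proof.** Let $H=\lceil73\nu\log(36p)\log\Gamma\rceil$ and $N=HN_u$. Fix a history up to time $t$.

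*An auxiliary experiment.* Keep the control law, but generate the next $N$ disturbances as follows. After $u_k$ is chosen, draw $g_k$ independently of everything so far. It is uniform on $\{\pm1\}^{n_x}$ in the hyperrectangular case, and on $\{\pm e_1,\dots,\pm e_{n_x}\}$ otherwise. Then draw $w_k$ from its original distribution conditioned on $\|w_k-w^{g_k}\|<\epsilon$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for this experiment.

Each new disturbance has density at most $1/p_w(\epsilon)$ with respect to the original distribution. For any event $U$ determined by the trajectory over these $N$ steps,
$$\mathbb P_t(U)\ge p_w(\epsilon)^N\,\tilde{\mathbb P}(U). \tag{10}$$
In particular, (P) holds almost surely on these steps in the experiment.

If $[g_k]_i\neq0$, the cut on row $i$ with sign $[g_k]_i$ is valid. In the hyperrectangular case this is because $w^{g_k}$ maximizes $[g_k]_ie_i^\top Fw$ for all $i$ simultaneously. Starting from $\mathcal K_0=\mathbb B$, add these cuts as they occur. Let $\mathcal K_j$ be the set obtained after $j$ disjoint PE windows.

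*Progress in one window.* In the hyperrectangular case, process the rows one at a time. Each has a fair sign that is independent of the row and of the current set. In the other case, each row at time $k$ is selected with probability $1/n_x$ and given a fair sign.

We use Lemma 9(a) and $\log\frac43>\frac14$. In both cases, a row that is $\delta_{\ell+1}$-effective for the current set contributes at least $2^{-\ell}/(4\nu)$ to the conditional expected decrease of $V$. No cut increases any term of $V$.

Throughout window $j+1$ the current set contains $\mathcal K_{j+1}$. On each realization, every row that is effective for $\mathcal K_{j+1}$ was therefore effective when it occurred. Summing over the window and applying Lemma 11(a) to $\mathcal K_{j+1}$ gives
$$V(\mathcal K_j)\ge\tilde{\mathbb E}\Big[V(\mathcal K_{j+1})+\frac{D(\mathcal K_{j+1})}{4\nu}\ \Big|\ \text{first }j\text{ windows}\Big]. \tag{11}$$

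*Iteration.* Let $U_j$ be the event that $\mathcal K_j$ contains a unit vector, so that $U_{j+1}\subseteq U_j$. Put $Z_j=V(\mathcal K_j)\mathbf 1_{U_j}$. Multiplying (11) by $\mathbf 1_{U_j}$ and using Lemma 11(b), we obtain
$$\tilde{\mathbb E}(Z_j)\ge\Big(1+\frac1{72\nu\log\Gamma}\Big)\tilde{\mathbb E}(Z_{j+1}).$$
Also $Z_0\le9p\log\Gamma$, and $Z_H\ge\frac12\log\Gamma$ on $U_H$. Since $\log(1+1/x)\ge1/(x+1)$ for $x>0$,
$$\tilde{\mathbb P}(U_H)\le18p\,\exp\Big(-\frac{H}{73\nu\log\Gamma}\Big)\le\frac12 .$$
Outside $U_H$, no unit vector satisfies all valid cuts. By (10), Lemma 8 applies with $q=\frac12p_w(\epsilon)^N$. ∎

### 4.4 Critical window lengths

Fix $M_\Theta$, $N_u$ and $\kappa$. Let $N_{\rm P}$ be the least $N_\mu$ for which (2) converges almost surely for every plant, initial set and control law satisfying Assumptions 1–3 and (P), with $F\mathcal W$ a hyperrectangle. Define $N_{\rm E}$ in the same way using (E), with no restriction on $F\mathcal W$.

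**Theorem 13.** *Let $\kappa\ge\kappa_0=\max\{3^{48},(324p^3\eta^{-2})^2\}$. Then*
$$N_{\rm E}\asymp N_u\,p\log\kappa\qquad\text{if }p\ge5,$$
$$N_{\rm P}\asymp N_u\log p\,\log\kappa\qquad\text{if }p\ge8\text{ and }N_u\ge3p .$$

**Proof.** Since $\log\Gamma\le2\log\kappa$, Theorems 10 and 12 give the upper bounds.

For the lower bounds, take $L=\lfloor\frac14\log_3\kappa\rfloor$ in Theorem 5 and $n=\lfloor\frac1{48}\log_3\kappa\rfloor$ in Theorem 6. Both are positive integers. Each of $9^L$, $3^{24n}$ and $324p^3\eta^{-2}$ is at most $\sqrt\kappa$, so both constructions satisfy their PE conditions with the given $\kappa$. Take $\theta^*$ in the interior of $\Theta_0$, and use $p-4\ge p/5$ and $J\ge\frac14\log_2p$. ∎

By (5), $\kappa_0$ is bounded by a polynomial in $p$ for hyperrectangular parameter sets. A different choice of normals can change $\kappa_0$, but not the order of the critical window beyond it. We have not optimized the constants.

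## 5 Numerical examples

The following examples show that $N_\mu\ge N_u$ already fails in low dimensions and for moderate $\kappa$. Both use (3) with $b=0$, and all calculations are exact.

**Pathwise excitation.** Let $p=N_u=N_\mu=3$ and $\theta^*=[2\ 2\ 2]^\top$, and use the four facet normals of
$$\Theta_0=\{\theta:[\theta]_i\ge1\ \forall i,\ \ [\theta]_1+[\theta]_2+[\theta]_3\le7\}.$$
Apply $u_k=a_k/10$, where
$$a_{2j}=e_i-e_3,\qquad a_{2j+1}=e_i-(1+\sigma_{2j})e_3,$$
with $i=1$ for even $j$ and $i=2$ for odd $j$. Condition (4) holds because $\Theta_0\subset[1,5]^3$.

Any three consecutive vectors consist of one such pair and one vector $e_{i'}-ce_3$, where $i'=3-i$ and $c\in\{0,1,2\}$. Write $\sigma$ for the sign used in the pair. If their inner products with $y$ are $r_1,r_2,r_3$, in that order, then
$$[y]_3=\sigma(r_1-r_2),\qquad[y]_i=r_1+[y]_3,\qquad[y]_{i'}=r_3+c[y]_3 .$$
Hence $\|y\|^2\le(2+5+9)\|r\|^2$. The squared norms of the three vectors sum to at most 12. So (P) holds with $\epsilon_\Phi=1/1600$ and $\kappa=192$.

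Now take $[y]_3=1$, $[y]_i=1+\sigma$ and $[y]_{i'}=c$. This vector is nonnegative and satisfies $\sigma_ka_k^\top y\ge0$ throughout the window. By Lemma 3, the window does not falsify $\theta^*+y/\sum_j[y]_j$. This point has coordinate sum 7 and lies in
$$\mathcal S=\{\theta:[\theta]_i\ge2\ \forall i,\ \ [\theta]_1+[\theta]_2+[\theta]_3\le7\}.$$
The other three facets cannot pass $\theta^*$. By induction, $\mathcal S\subseteq\Theta_t$ for all $t$ and every disturbance sequence.

If we instead repeat the first three steps of this law with $N_\mu$ zero inputs between repetitions, the same argument applies for any $N_\mu$. Thus no finite window suffices when pathwise PE is required only on infinitely many windows, as in Lu and Cannon (2022b, Lemma 2).

**Linear feedback with injected noise.** Let $p=4$, $\Theta_0=[1,3]^4$ and $\theta^*=[2\ 2\ 2\ 2]^\top$, with hyperrectangular estimates. Let $\xi_1,\dots,\xi_4\in\{\pm1\}^4$ be mutually orthogonal. Apply $u_t=Kx_t+s_t$ with $K=0$, where the $s_t$ are i.i.d. and uniform on $\{\pm\xi_i/12\}$. This is the injected-noise law of Lu and Cannon (2022a, Sec. 2.4), and (E) holds with $N_u=2>n_x$ and $\kappa=4$.

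If $N_\mu\le3$, each update window omits some direction $\xi_i$. The parameters $\theta^*\pm\xi_i$ then produce the same residuals as $\theta^*$ in that window. They are opposite vertices of $\Theta_0$, so $\Theta_t=\Theta_0$ for all $t$. This is a moving-window counterpart of the nonconvergence found by Bai and Huang (1999).

## 6 Conclusions

In closed loop, the update window needed to guarantee convergence of a fixed-complexity parameter set depends on the conditioning of the excitation as well as on its horizon. In the ranges of Theorem 13, the critical length has order $N_u\log p\,\log\kappa$ for pathwise excitation and $N_u\,p\log\kappa$ for excitation in conditional expectation.

The lower bounds use specially constructed controllers. They limit what can be deduced from a PE inequality alone, and do not show that a particular MPC algorithm stalls. The upper bounds apply to any causal controller that satisfies the stated conditions. We leave open the critical lengths for $\kappa<\kappa_0$, and whether the factor $n_x$ in Theorem 12 is needed for general disturbance polytopes.
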